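# The Unavoidable Regret of Distributionally Robust Bayesian Optimization under Bounded Worst-case Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

In *distributionally robust Bayesian optimization* (DRBO) with uncontrolled contexts, known bounds on the robust regret after $T$ iterations contain a term of order $\epsilon T$, where $\epsilon$ is the margin. Fast approximations of the worst-case expected value add a second linear term. We relate both terms to one geometric quantity $\psi(\epsilon)\le2\epsilon$. We allow every reference distribution on a finite context set and every distribution distance induced by a seminorm, and consider objectives whose worst-case sensitivity is at most 1 in magnitude.

On this class, every algorithm has worst-case regret at least $\psi(\epsilon)T/4$. Conversely, the worst-case sensitivity on a minimal support approximates the worst-case expected value within $4\psi(\epsilon)$. For maximum mean discrepancy (MMD) with a kernel bounded by 1, this takes $\mathcal O(1+\epsilon^{-2})$ time after preprocessing, for any number of contexts. For MMD, total variation and Wasserstein distances of bounded diameter, with a fixed uncertainty set and an oblivious environment, we attain the standard kernel bandit rate for the actions alone plus $\mathcal O(T\psi(2\epsilon))$, with absolute constants.

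## 1. Introduction

Bayesian optimization (BO) maximizes an unknown function from a small number of noisy evaluations. The function $f(x,c)$ often depends on a random *context* $c$ as well as on the chosen *action* $x$. In *distributionally robust BO* (DRBO), the context distribution is only known to lie within a margin $\epsilon$ of a reference distribution. An action is then judged by its worst-case expected value (Kirschner et al., 2020; Nguyen et al., 2020).

When the learner cannot choose the contexts, DRBO faces two difficulties. The first is statistical. The regret bound of Kirschner et al. (2020) contains a term $2B'\epsilon T$, where $B'$ bounds the sensitivity of $f$ to distribution shift. They remark that this term "seems unavoidable", point to an environment that shows only one context, and leave a precise account of coverage to future work. The term matters because maximizing the non-robust expected value already loses at most $B'\epsilon$ per iteration. The bound therefore does not show that any robustness has been learned.

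The second difficulty is computational: every action requires a convex program with one variable per context. Tay et al. (2022) replace this program by MINIMAXAPPROX, a formula built from the *worst-case sensitivity*. Its error adds another linear term to the regret bound, and they suggest looking for finer approximations.

This paper shows that the two difficulties have a common cause. The convex program differs from the sensitivity formula only because probabilities cannot be negative. Wherever that constraint binds, the environment can give a context probability zero and hide it. We make this link quantitative through the *hidden radius* $\psi$ of the uncertainty set. Contexts are finite and distances are induced by seminorms, which covers all four distances of Tay et al. (2022). Our contributions are as follows.

- We evaluate the sensitivity formula on a minimal support. For objectives of sensitivity at most 1, its error is at most $4\psi$ (Sec. 4), while every algorithm loses $\psi/4$ per iteration on some such objective (Sec. 5). The two are within a factor of 16 for each distance, reference and margin.
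- We prove that coverage is automatic. Any distribution in the uncertainty set can be reweighted, with bounded weights, to match any other up to an error of order $\psi(2\epsilon)$. This yields a regret bound for arbitrarily changing references and margins in which the hidden radius replaces both linear terms (Sec. 5).
- For a fixed MMD, total variation or Wasserstein uncertainty set of bounded diameter and an oblivious environment, we remove the contexts from the sublinear term altogether (Sec. 5). With unrelated actions, this determines the minimax regret up to a logarithm and a doubling of the margin.
- We show that $\psi$ is nearly $\epsilon$ or larger when the contexts are finely connected and the uncertainty set contains no point mass (Sec. 6). The term $\epsilon T$ is then necessary for every reference, and for MMD with any kernel.

*Table 1.* Comparison for MMD with a kernel bounded by 1 and a fixed uncertainty set. Times are for one worst-case expected value and exclude preprocessing and Gaussian process computations. $A$ is the error bound of MINIMAXAPPROX, and $BL$ bounds the sensitivity over the function class (Theorem 5).

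| Method | Time per action | Regret per iteration as $T\to\infty$ |
|---|---|---|
| EXACT (Kirschner et al., 2020) | $\mathcal O(\lvert\mathcal C\rvert^3)$ | $\le2B'\epsilon$ |
| MINIMAXAPPROX (Tay et al., 2022) | $\mathcal O(\lvert\mathcal C\rvert^2)$ | $\le2B'\epsilon+2A$ |
| This paper | $\mathcal O(1+\epsilon^{-2})$ | $\le44BL\psi$ |
| Any algorithm, worst case over sensitivity $\le B'$ | | $\ge B'\psi/4$ |

## 2. Related Work

The closest works are Kirschner et al. (2020) and Tay et al. (2022), neither of which proves a regret lower bound. Husain et al. (2023) derive tractable scores for $\varphi$-divergences. Micheli et al. (2025) and Ramazyan & Derkach (2026) treat Wasserstein balls, but measure regret under the true distribution. Worst-case sensitivity is due to Gotoh et al. (2020), and its MMD form to Staib & Jegelka (2019). Bounded importance weights are a common assumption under covariate shift (Ma et al., 2023), whereas here they are a conclusion.

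Several of our tools have classical sources. Our minimal supports resemble the corrals of Wolfe (1976) and the node sets of positively weighted kernel quadrature (Hayakawa et al., 2022). Identity (3) is the duality of optimal recovery (Micchelli & Rivlin, 1977). The proof of Theorem 4 uses greedy subtraction as in the Birkhoff–von Neumann decomposition. Theorem 8 is in the spirit of Fenchel's sharpening of Carathéodory's theorem for connected sets. On the action side, Theorem 6 uses the inverse propensity weights of Camilleri et al. (2021) and maximum-variance designs as in Li & Scarlett (2022).

## 3. Distributionally Robust Bayesian Optimization (DRBO)

The action set $\mathcal X$ and the context set $\mathcal C$ are finite, each with at least two elements. Write $f_x:=f(x,\cdot)\in\mathbb R^{\mathcal C}$, and let $\delta_c$ be the unit vector at $c$. For nonempty $S\subseteq\mathcal C$, let $\mathcal Z_S$ and $\mathcal A_S$ be the sets of vectors supported in $S$ whose entries sum to 0 and to 1, respectively. Their entries may be negative. Inequalities and absolute values of vectors are componentwise.

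A distribution distance is $d(q,p)=\|q-p\|$ for a seminorm $\|\cdot\|$ on $\mathcal Z_{\mathcal C}$. Its *diameter* is $D:=\max_{c,c'}\|\delta_c-\delta_{c'}\|$. For $g\in\mathbb R^{\mathcal C}$, define
$$[g]_S:=\sup\{v^\top g:\ v\in\mathcal Z_S,\ \|v\|\le1\},\qquad [g]:=[g]_{\mathcal C}.$$
The worst-case sensitivity is $-[g]$, and we call $[g]$ the *sensitivity* for short. Table 2 lists the standard examples.

*Table 2.* Distances and sensitivities. $M$ is the Gram matrix of the MMD kernel $k_M$, and $\rho$ is a metric on $\mathcal C$. For $\chi^2$, we require $p>0$, and the margin bounds the square root of the divergence.

| Distance | $\lVert v\rVert$ | $[g]_S$ |
|---|---|---|
| MMD | $\sqrt{v^\top Mv}$ | $\min_{b\in\mathbb R}\lVert g_S-b\mathbf 1\rVert_{M_{SS}^{-1}}$ if $M_{SS}$ is invertible |
| Total variation (TV) | $\lVert v\rVert_1$ | $(\max_Sg-\min_Sg)/2$ |
| $\chi^2$ | $(\sum_cv(c)^2/(2p(c)))^{1/2}$ | $\min_{b\in\mathbb R}(2\sum_{c\in S}p(c)(g(c)-b)^2)^{1/2}$ |
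| Wasserstein ($\mathcal W$) | optimal transport cost for $\rho$ | $\max_{c\ne c'\in S}(g(c)-g(c'))/\rho(c,c')$ |

A *reference distribution* $p$ and a *margin* $\epsilon>0$ define the *uncertainty set* $\mathcal U$ of probability vectors $q$ with $\|q-p\|\le\epsilon$. The *worst-case expected value* is
$$V(g):=\min_{q\in\mathcal U}q^\top g.\tag{1}$$

We work in the 'General' setting of Kirschner et al. (2020). In iteration $t$, the learner receives $p_t$ and $\epsilon_t$, which define $\mathcal U_t$ and $V_t$, and selects $x_t$. The environment selects $p_t^*\in\mathcal U_t$. The learner observes $c_t\sim p_t^*$ and $y_t=f(x_t,c_t)+\xi_t$, with independent noise $\xi_t\sim\mathcal N(0,\sigma^2)$. The *cumulative robust regret* is
$$R_T:=\sum_{t=1}^T\Big(\max_xV_t(f_x)-V_t(f_{x_t})\Big).$$
The *maximum information gain* $\gamma_T$ of a kernel is the maximum of $\log\det(I+K)$ over its Gram matrices $K$ on $T$ points.

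## 4. Fast Approximation of Worst-case Expected Value on a Core

Fix $p$ and $\epsilon$. A set $S\subseteq\mathcal C$ is *admissible* for margin $\epsilon$ if it contains the support of some $q\in\mathcal U$. The environment can confine all observations to any admissible set. The *hidden radius* is
$$\psi=\psi(\epsilon):=\max\{\operatorname{dist}(q,\mathcal A_S):\ q\in\mathcal U,\ S\text{ admissible}\}\le2\epsilon.\tag{2}$$
Applying the Hahn–Banach theorem to the subspace $\mathcal Z_S\subseteq\mathcal Z_{\mathcal C}$ gives
$$\operatorname{dist}(q,\mathcal A_S)=\max\{q^\top h:\ [h]\le1,\ h=0\text{ on }S\}.\tag{3}$$
So $\psi$ is the largest expected value of a function of unit sensitivity that the environment can keep out of sight.

A *core* is an admissible set with no admissible proper subset. For a core $S$, let $p_S$ be a point of $\mathcal A_S$ nearest to $p$, and let $r_S:=\|p_S-p\|\le\min(\epsilon,\psi)$. Our starting point is that the nonnegativity constraints disappear on a core.

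**Lemma 1.** *Let $S$ be a core for margin $\epsilon$.*

*(a) Every $a\in\mathcal A_S$ with $\|a-p\|\le\epsilon$ is strictly positive on $S$, and hence belongs to $\mathcal U$.*

*(b) The seminorm is a norm on $\mathcal Z_S$, and $(\epsilon-r_S)|v|\le\|v\|\,p_S$ for all $v\in\mathcal Z_S$.*

*(c) If $|S|\ge2$, then $p_S(c)\ge(\epsilon-r_S)/D$ for all $c\in S$.*

Appendix A.1 gives the proof. Let $\hat\epsilon:=\epsilon-r_S$ if $r_S\le\epsilon/2$, and $\hat\epsilon:=0$ otherwise. Our approximation is the linear sensitivity formula on the core:
$$\widehat V(g):=p_S^\top g-\hat\epsilon\,[g]_S.\tag{4}$$
Equivalently, $\widehat V(g)=\min_{q\in\mathcal Q}q^\top g$, where
$$\mathcal Q:=\{p_S+\hat\epsilon v:\ v\in\mathcal Z_S,\ \|v\|\le1\}.$$
Lemma 1(a) gives $\mathcal Q\subseteq\mathcal U$.

**Theorem 2.** *For every seminorm distance, reference distribution, margin and core, and every $g$ with $[g]<\infty$,*
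$$0\le\widehat V(g)-V(g)\le4\psi\,[g].$$
*If $\hat\epsilon>0$, then $|S|\le\max(1,2D/\epsilon)$.*

Appendix A.2 gives the proof. Any core will do, and $\psi$ need not be known. To find a core, start from an admissible set $S_0$, visit each element once, and delete it if the rest is admissible. This takes $|S_0|$ convex programs. They are shared by all actions and by all iterations with the same uncertainty set.

For MMD with $k_M(c,c)\le1$, the empirical distribution of $N$ draws from $p$ has mean squared distance at most $1/N$ from $p$. Hence $\lceil2/\epsilon^2\rceil$ draws give an admissible $S_0$ with probability at least $1/2$ (Maurey's argument). The first term of (4) then has $\mathcal O(1+\epsilon^{-2})$ summands. The second term either vanishes or is computed from a quadratic form in at most $\max(1,4/\epsilon)$ variables. This gives the time in Table 1.

## 5. Theoretical Analysis

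We first show that an error of order $\psi$ is unavoidable. We then prove a coverage property and use it to derive two regret bounds.

**Theorem 3.** *Fix a seminorm distance, an uncertainty set $\mathcal U$ and a function $u:\mathcal X\to[0,1]$. There are $p^*\in\mathcal U$ and two objectives $f^i(x,c)=u(x)g_i(c)$, $i\in\{0,1\}$, with $[g_i]\le1$ and $\|g_i\|_\infty\le3D/2$, such that the following holds. If $p_t^*=p^*$ for all $t$, then for every algorithm and every $T$, one of the two objectives gives*
$$\mathbb E[R_T]\ge(\max u-\min u)\,\psi T/4,$$
*even without observation noise.*

Appendix A.3 gives the proof. Taking $u$ to be the indicator of one action gives $\psi T/4$. By Theorem 2, maximizing $\widehat V$ in place of $V$ costs at most $4\psi$ per iteration when $[f_x]\le1$ for all $x$.

The quantity $\psi$ accounts only for contexts that are never shown. One might expect further losses from contexts that are shown rarely, or from ill-conditioned extrapolation between contexts. The next theorem rules out both, given a little slack in the margin.

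For $0<\kappa\le1$, define $\psi_\kappa$ as in (2), with $q\in\mathcal U$ as before but with $S$ admissible for margin $(1+\kappa)\epsilon$. Then
$$\psi(\epsilon)\le\psi_\kappa\le\psi((1+\kappa)\epsilon).$$
Since there are finitely many sets $S$, we have $\psi_\kappa=\psi$ for all sufficiently small $\kappa$.

**Theorem 4.** *Fix a seminorm distance and $0<\kappa\le1$. Let $p^*$ be a probability vector with $\|p^*-p\|\le(1+\kappa/2)\epsilon$. For every $q\in\mathcal U$ there is $\tilde q\in\mathcal A_{\mathcal C}$ with*
$$\|q-\tilde q\|\le5\psi_\kappa,\qquad|\tilde q|\le\frac{25}{\kappa}\,p^*,\qquad\|\tilde q\|_1\le5.$$
*For MMD, the map $q\mapsto\tilde q$ can be chosen affine.*

Appendix A.4 gives the proof. The constants do not depend on $|\mathcal C|$, on the smallest probability in $p$ or $p^*$, or on the conditioning of $M$.

**Changing uncertainty sets.** Let $k$ be a kernel on $\mathcal X\times\mathcal C$. Let $\mu_t$ be the Gaussian process (GP) posterior mean before iteration $t$, computed with noise variance $\lambda$. For $a\in\mathbb R^{\mathcal C}$, let $\sigma_t(x,a)$ be the posterior standard deviation of $a^\top f_x$. Given a core $S$ of $\mathcal U_t$, define the width
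$$w_t(x):=\sigma_t(x,p_S)+\hat\epsilon\max\{\sigma_t(x,v):\ v\in\mathcal Z_S,\ \|v\|\le1\}.$$
The maximum is an eigenvalue computation for MMD and $\chi^2$, and a maximum over pairs in $S$ for TV and $\mathcal W$. The posterior is needed only on $\mathcal X\times S$.

**Algorithm 1** DRBO on a core

1. **for** $t=1,\dots,T$ **do**
2. &emsp;Receive $p_t$ and $\epsilon_t$. If they are new, compute a core.
3. &emsp;Select $x_t\in\operatorname{argmax}_x\ \widehat V_t(\mu_t(x,\cdot))+2Bw_t(x)$.
4. &emsp;Observe $c_t$ and $y_t$, and update the posterior.

**Theorem 5.** *Suppose that $k\le1$ and $\|f\|_k\le B$. Suppose that, in every iteration, $[h_x]\le L\|h\|_k$ for all $x$ and all $h$ in the reproducing kernel Hilbert space (RKHS) of $k$. Let*
$$\beta_T:=\max\Big(B,\ \sigma\sqrt{\gamma_T+2\log(2/\delta)}\Big),\qquad\lambda:=\beta_T^2/B^2.$$
*The environment may choose $p_t$, $\epsilon_t$ and $p_t^*\in\mathcal U_t$ adaptively. With probability at least $1-\delta$, Algorithm 1 satisfies, for all $\kappa\in(0,1]$,*
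$$R_T\le180\,\beta_T\sqrt{\frac{T(\gamma_T+\log(2/\delta))}{\kappa}}+44BL\sum_{t=1}^T\psi_{\kappa,t},$$
*where $\psi_{\kappa,t}$ is $\psi_\kappa$ for $\mathcal U_t$.*

Appendix A.5 gives the proof. One may take $L=1$ for TV and $L=\sqrt2$ for $\chi^2$. With $\kappa=1$, the first term has the same order as in Tay et al. (2022, Theorem 4). Their margin term and approximation term are both replaced by one term in $\psi_{1,t}\le3\epsilon_t$.

For a fixed uncertainty set, a small $\kappa$ gives the limit $44BL\psi$ in Table 1. For MMD with $k_M(c,c)\le1$ and the product kernel $k=k_{\mathcal X}(1+k_M)/2$, this limit is optimal up to an absolute constant whenever $k_{\mathcal X}$ satisfies (5) below (Appendix A.3).

**A fixed uncertainty set.** The information gain in Theorem 5 still grows with the complexity of the contexts. We now remove this dependence. Let $k_{\mathcal X}\le1$ be a kernel on the actions, with maximum information gain $\gamma_T^{\mathcal X}$, and let
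$$\mathcal F:=\{f:\ \|f(\cdot,c)\|_{k_{\mathcal X}}\le1\text{ for all }c,\quad[f_x]\le1\text{ for all }x\}.$$
For MMD with $k_M(c,c)\le1$, this class contains the unit ball of the RKHS of $k_{\mathcal X}k_M$.

Take $\sigma=1$. Let $R_T^\star$ be the minimax expected regret over $f\in\mathcal F$ and over *oblivious* environments, that is, sequences $p_1^*,\dots,p_T^*\in\mathcal U$ fixed in advance. Let $R_T^{\rm BO}$ be the minimax expected regret of ordinary BO over the unit ball of $k_{\mathcal X}$. For the lower bound we assume
$$k_{\mathcal X}\ge0,\qquad k_{\mathcal X}(z,z)=1\ \text{ and }\ k_{\mathcal X}(z,z')\le\tfrac12\ \text{ for some }z,z'\in\mathcal X.\tag{5}$$

**Theorem 6.** *Let the distance be MMD with any kernel satisfying $k_M(c,c)\le1$, TV, or $\mathcal W$ for any metric of diameter at most 2. There is an absolute constant $C$ such that, for every fixed reference distribution and margin and every $T\ge2$,*
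$$R_T^\star\le C\sqrt{T(1+\gamma_T^{\mathcal X})\log(|\mathcal X|T)}+C\,T\psi(2\epsilon).$$
*Under (5), also $R_T^\star\ge\max\big(R_T^{\rm BO},\ T\psi(\epsilon)/24\big)$.*

Appendix A.6 gives the proof. For unrelated actions, $k_{\mathcal X}$ is the identity and $\gamma_T^{\mathcal X}\le|\mathcal X|\log(1+T)$. If $T\ge|\mathcal X|$, then $R_T^{\rm BO}\gtrsim\sqrt{|\mathcal X|T}$ (Lattimore & Szepesvári, 2020, Ch. 15). Up to absolute constants, we obtain
$$\sqrt{|\mathcal X|T}+T\psi(\epsilon)\ \lesssim\ R_T^\star\ \lesssim\ \sqrt{|\mathcal X|T}\,\log T+T\psi(2\epsilon).$$
The number of contexts, their dimension, the MMD kernel and the reference distribution enter only through $\psi$.

## 6. Selection of Distribution Distance and Margin

Ignoring distribution shift costs at most $\epsilon$ per iteration at unit sensitivity. The ratio $\psi/\epsilon$ thus tells a practitioner how much of the requested robustness an environment can withhold. We first give two situations in which it is small.

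**Proposition 7.** *(a) If $\|\cdot\|$ is a norm, then $\psi=0$ if and only if $\epsilon<\min_cp(c)/[\delta_c]$. In that case the only core is $\mathcal C$, and $V(g)=p^\top g-\epsilon[g]$ for all $g$.*

*(b) Suppose that $\mathcal C$ is partitioned into groups, that $\|\delta_c-\delta_{c'}\|\le\eta$ within each group, and that every $q\in\mathcal U$ gives positive mass to every group. Then $\psi\le\eta$.*

Appendix A.7 gives the proof. Part (a) and Theorem 3 have a simple consequence for norms: whenever sublinear regret is possible over all objectives of bounded sensitivity, the ordinary sensitivity formula is already exact. Part (b) describes categorical contexts with small variations of any dimension.

The opposite situation is a fine discretization of a continuum.

**Theorem 8.** *Fix a seminorm distance, and join two contexts when $\|\delta_c-\delta_{c'}\|\le\eta$. Suppose that this graph is connected and that the least size $n$ of an admissible set is at least 2. Then some core satisfies*
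$$\psi\ge r_S>\epsilon-\frac{\eta}{n-1}.$$

Appendix A.8 gives the proof. The condition $n\ge2$ says that $\mathcal U$ contains no point mass. The theorem therefore covers exactly the uncertainty sets that the example of Kirschner et al. (2020) leaves out.

If $\eta\le\epsilon/2$, their linear term is necessary under bounded sensitivity, however well spread the reference is. In the setting of Theorem 6, the algorithm attaining the upper bound then never reads the contexts. To do better on such problems, one must restrict the environment or assume more about $f$ than bounded sensitivity.

## 7. Examples and Discussion

**Using all contexts can be much less accurate than using a core.** Take $\mathcal W$ on $\mathcal C=\{0,\eta,1\}$, with $p=(\frac14,\frac14,\frac12)$ and $0<\eta\le\epsilon\le\frac18$. Proposition 7(b) gives $\psi(2\epsilon)\le\eta$. Let $g=(0,\eta,\frac12)$, so that $[g]=1$. Up to $\mathcal O(\eta)$:

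- the exact value and (4) both equal $\frac14-\frac\epsilon2$;
- MINIMAXAPPROX gives $\frac14-\frac{3\epsilon}4$;
- the sensitivity formula on all of $\mathcal C$ gives $\frac14-\epsilon$.

As $\eta\to0$, the errors of the last two exceed $\psi$ by an unbounded factor.

**Some slack in the margin is necessary.** Take TV on two contexts, with uniform $p$ and $\epsilon=1-1/T$. Then $\psi(\epsilon)=0$. However, the environment can give one context probability $1/(2T)$, so that it goes unseen with probability at least $1/2$. On that event, the construction of Theorem 3 gives regret of order $T$. Hence $\psi(2\epsilon)$ cannot be replaced by $\psi(\epsilon)$ in Theorem 6.

**Scope.** Our optimality statements concern objectives of bounded sensitivity. A GP kernel much smoother than the distance defines a smaller class, for which Theorem 5 still holds but need not be tight. The algorithm behind Theorem 6 uses the value of $\psi_1$. This is determined by the known data, but we do not claim that it can be computed efficiently. Algorithm 1 does not need it.

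## 8. Conclusion

For seminorm distances on finite context sets and objectives of bounded sensitivity, the hidden radius bounds the regret per iteration from below. It also bounds from above the error of the sensitivity formula on a core and, with slack in the margin, the error of bounded reweighting. It remains open whether Theorem 6 holds against adaptive environments, and whether cores have an analogue for divergences that do not come from a seminorm.

## A. Proofs

### A.1. Proof of Lemma 1

(a) Take $q\in\mathcal U$ supported in $S$. By minimality, $q$ is positive on $S$. Suppose that $a$ has a nonpositive entry on $S$. The segment from $q$ to $a$ then has a first point with a zero entry on $S$. This point is a probability vector, and by convexity it is within $\epsilon$ of $p$. Its support is an admissible proper subset of $S$, a contradiction.

(b) If $s\ge0$ and $s\|v\|\le\epsilon-r_S$, then (a) applies to $p_S\pm sv$ and gives $s|v|\le p_S$. If $\|v\|=0$, this holds for every $s$, so $v=0$. Otherwise take $s=(\epsilon-r_S)/\|v\|$.

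(c) Apply (b) to $v=\delta_c-\delta_{c'}$ with $c'\in S\setminus\{c\}$. □

### A.2. Proof of Theorem 2

Since $\mathcal Q\subseteq\mathcal U$, we have $\widehat V\ge V$. Let $q\in\mathcal U$ attain $V(g)$.

If $r_S>\epsilon/2$, then
$$\widehat V(g)-V(g)=(p_S-q)^\top g\le(r_S+\epsilon)[g]\le3r_S[g]\le3\psi[g].$$

If $r_S\le\epsilon/2$, choose $a\in\mathcal A_S$ with $\|a-q\|\le\psi$. Then $a-p_S\in\mathcal Z_S$ has norm at most $\psi+\epsilon+r_S$. Hence
$$q^\top g\ge a^\top g-\psi[g]\ge p_S^\top g-(\psi+\epsilon+r_S)[g]_S-\psi[g].$$
Using $[g]_S\le[g]$, we get $\widehat V(g)-V(g)\le(2\psi+2r_S)[g]\le4\psi[g]$.

The size bound follows by summing Lemma 1(c) over $S$. □

### A.3. Proof of Theorem 3

By (2) and (3), there are an admissible $S$ and a function $h$ such that $h=0$ on $S$, $[h]\le1$ and $\max_{q\in\mathcal U}q^\top h=\psi$. Let $p^*\in\mathcal U$ be supported in $S$, and set
$$g_0:=\tfrac\psi2\mathbf 1,\qquad g_1:=\tfrac\psi2\mathbf 1-h.$$
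Since $h$ has a zero and $[h]\le1$, we have $\psi\le\|h\|_\infty\le D$. This gives the stated bounds on $g_0$ and $g_1$.

The two objectives agree on $\mathcal X\times S$, so the actions of any algorithm have the same law under both. Also $V(g_0)=\psi/2$, $V(g_1)=-\psi/2$, and $V$ is positively homogeneous. The regrets of an action $x$ under the two objectives are therefore
$$(\max u-u(x))\,\psi/2\qquad\text{and}\qquad(u(x)-\min u)\,\psi/2.$$
Their sum is $(\max u-\min u)\psi/2$ for every $x$. Summing over $t$ and taking the larger expectation proves the theorem. □

**The product kernel.** Consider MMD with $k_M(c,c)\le1$ and $k=k_{\mathcal X}(1+k_M)/2$. Here $[g]=\min_b\|g-b\mathbf 1\|_{k_M}$, and the squared RKHS norm for $(1+k_M)/2$ is $2\min_b(b^2+\|g-b\mathbf 1\|_{k_M}^2)$. Thus $L=1$ is valid in Theorem 5.

Write $h=h_0+b\mathbf 1$ with $\|h_0\|_{k_M}\le1$. Since $h$ has a zero, $|b|\le1$. As $\psi\le2$, both $g_i$ have squared norm at most 10. Under (5), take $u=k_{\mathcal X}(z,\cdot)$ and multiply both objectives by $B/\sqrt{10}$. They then satisfy $\|f^i\|_k\le B$, and the lower bound becomes $B\psi T/(8\sqrt{10})$.

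### A.4. Proof of Theorem 4

If $\psi_\kappa\ge\epsilon/2$, take $\tilde q=p^*$. Then $\|q-\tilde q\|\le5\epsilon/2\le5\psi_\kappa$, and the other claims are immediate.

Now assume $\psi_\kappa<\epsilon/2$. In this proof, cores are taken for margin $(1+\kappa)\epsilon$. Since $p\in\mathcal U$, each such core has $r_S\le\psi_\kappa<\epsilon/2$.

**Step 1: $p^*$ dominates a mixture of cores.** Let $\Theta:=\kappa/5$. We construct cores $S_j$ and weights $\theta_j>0$ such that
$$\sum_j\theta_j=\Theta,\qquad\sum_j\theta_jp_{S_j}\le p^*.\tag{6}$$
Suppose that the weights chosen so far sum to $\theta<\Theta$ and that the residual $e:=p^*-\sum_j\theta_jp_{S_j}$ is nonnegative. Then $e/(1-\theta)$ is a probability vector, and
$$\Big\|\frac e{1-\theta}-p\Big\|=\frac{\|(p^*-p)-\sum_j\theta_j(p_{S_j}-p)\|}{1-\theta}\le\frac{1+\kappa/2+\kappa/10}{1-\kappa/5}\,\epsilon\le(1+\kappa)\epsilon.$$
The last inequality uses $\kappa\le1$.

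So the support of $e$ contains a core $S$. Subtract the largest multiple of $p_S$ that keeps the residual nonnegative and the total weight at most $\Theta$. Either the total weight reaches $\Theta$, or the support of the residual shrinks. The support can shrink only finitely often, so the process ends with (6).

**Step 2: representing $q$ on each core.** Let $q_j$ be the point of $\mathcal A_{S_j}$ nearest to $q$. Then $\|q_j-q\|\le\psi_\kappa$, so
$$\|q_j-p_{S_j}\|\le\psi_\kappa+\epsilon+r_{S_j}\le2\epsilon.$$
Since $(1+\kappa)\epsilon-r_{S_j}\ge\epsilon/2$, Lemma 1(b) gives $|q_j-p_{S_j}|\le4p_{S_j}$. Hence $|q_j|\le5p_{S_j}$.

**Step 3: averaging.** Put $\tilde q:=\Theta^{-1}\sum_j\theta_jq_j$. Convexity gives $\|q-\tilde q\|\le\psi_\kappa$ and $\|\tilde q\|_1\le5$. By (6), $|\tilde q|\le5p^*/\Theta=25p^*/\kappa$.

The cores and weights do not depend on $q$. For MMD, $q_j$ minimizes a quadratic that is strictly convex on $\mathcal A_{S_j}$ by Lemma 1(b), so it is an affine function of $q$. □

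### A.5. Proof of Theorem 5

**Confidence bounds.** We use Theorem 3.11 of Abbasi-Yadkori (2012), applied to the linear functionals $f\mapsto a^\top f_x$. With probability at least $1-\delta/2$, for all $t$, $x$ and $a$,
$$|a^\top(\mu_t(x,\cdot)-f_x)|\le\Big(B+\frac\sigma{\sqrt\lambda}\sqrt{\log\det(I+K_t/\lambda)+2\log(2/\delta)}\Big)\sigma_t(x,a).$$
Here $K_t$ is the Gram matrix of the first $t-1$ queries. By the choice of $\lambda\ge1$, the right side is at most $2B\sigma_t(x,a)$ for $t\le T$.

Let $m_t(x):=\max_{q\in\mathcal Q_t}\sigma_t(x,q)$. The function $\sigma_t(x,\cdot)$ is a seminorm and $\mathcal Q_t$ is symmetric about $p_S$, so $m_t\le w_t\le2m_t$. Since $\widehat V_t$ is a minimum over $\mathcal Q_t$,
$$|\widehat V_t(\mu_t(x,\cdot))-\widehat V_t(f_x)|\le2Bw_t(x).$$

**Regret of one iteration.** Theorem 2 and the choice of $x_t$ give
$$\max_xV_t(f_x)\le\max_x\widehat V_t(f_x)\le\widehat V_t(f_{x_t})+4Bw_t(x_t)\le V_t(f_{x_t})+4BL\psi_{\kappa,t}+8Bm_t(x_t).$$
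Posterior variance is at most prior variance. So for $v\in\mathcal Z_{\mathcal C}$,
$$\sigma_t(x,v)\le\sup_{\|h\|_k\le1}v^\top h_x\le L\|v\|.$$
Let $s_t:=\sum_cp_t^*(c)\sigma_t(x_t,\delta_c)^2$. For $q\in\mathcal Q_t$, apply Theorem 4 with $p^*=p_t^*$. It gives $\sum_c\tilde q(c)^2/p_t^*(c)\le125/\kappa$, where the sum is over the support of $p_t^*$. By the triangle and Cauchy–Schwarz inequalities,
$$\sigma_t(x_t,q)\le\sum_c|\tilde q(c)|\,\sigma_t(x_t,\delta_c)+5L\psi_{\kappa,t}\le\sqrt{125s_t/\kappa}+5L\psi_{\kappa,t}.$$
The regret of iteration $t$ is therefore at most $8B\sqrt{125s_t/\kappa}+44BL\psi_{\kappa,t}$.

**Summation.** Let $X_t:=\sigma_t(x_t,\delta_{c_t})^2\in[0,1]$. Its conditional mean just before $c_t$ is drawn is $s_t$. Since $e^{-X}\le1-X/2$ on $[0,1]$, the process $\exp(\sum_t(s_t/2-X_t))$ is a supermartingale. By Markov's inequality, with probability at least $1-\delta/2$,
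$$\sum_ts_t\le2\sum_tX_t+2\log(2/\delta).$$
Moreover,
$$\sum_tX_t\le2\lambda\sum_t\log(1+X_t/\lambda)=2\lambda\log\det(I+K_{T+1}/\lambda)\le2\lambda\gamma_T.$$
Thus $\sum_t\sqrt{s_t}\le2\sqrt{\lambda T(\gamma_T+\log(2/\delta))}$. The theorem follows from $B\sqrt\lambda=\beta_T$ and $16\sqrt{125}<180$. Neither of the two events depends on $\kappa$. □

### A.6. Proof of Theorem 6

**Lower bound.** The class $\mathcal F$ contains every objective that is independent of $c$ and lies in the unit ball of $k_{\mathcal X}$. For these objectives the contexts carry no information, so $R_T^\star\ge R_T^{\rm BO}$.

Next apply Theorem 3 with $u=k_{\mathcal X}(z,\cdot)$, whose range is at least $1/2$ by (5). Since $D\le2$, both objectives lie in $\mathcal F$ after division by 3. This gives $T\psi/24$.

**Conventions for the upper bound.** TV is $\mathcal W$ for the metric $2\cdot\mathbb 1\{c\ne c'\}$, so only MMD and $\mathcal W$ need treatment. We may assume $\epsilon\le2$, since $\mathcal U$ is already the whole simplex at $\epsilon=2$. Note that $|f|\le1$ on $\mathcal F$.

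Put $\ell:=\log(|\mathcal X|T)$ and $G:=2(1+\gamma_T^{\mathcal X})$. The letter $C$ denotes absolute constants. *With high probability* (w.h.p.) means with failure probability at most $e^{-C_1\ell}$, for a sufficiently large absolute constant $C_1$. We use $\mathcal O(|\mathcal X|T^2)$ such events, so they hold together with probability at least $1-1/T$.

Fix a core $S$ for margin $\epsilon$, and define
$$\|g\|_{\mathcal Q}:=\max_{q\in\mathcal Q}|q^\top g|=|p_S^\top g|+\hat\epsilon[g]_S.$$
Then $\widehat V$ is 1-Lipschitz in this seminorm.

The algorithm runs in phases of lengths $N=1,2,4,\dots$ and keeps a set $\mathcal X'$ of active actions, initially $\mathcal X$. We describe one phase and number its iterations $1,\dots,N$. Let $\hat p$ be the empirical distribution of its contexts, and let $\bar p:=N^{-1}\sum_tp_t^*\in\mathcal U$.

**Step 1: context weights.** From the contexts alone, we construct $b_1,\dots,b_N\in\mathbb R^{\mathcal C}$ such that w.h.p., for all $t$ and $x$,
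$$\|b_t\|_{\mathcal Q}\le25,\qquad\Big\|\frac1N\sum_tf(x,c_t)b_t-f_x\Big\|_{\mathcal Q}\le C\big(\psi_1+\sqrt{\ell/N}\big).\tag{7}$$
Let $C_0$ be a sufficiently large absolute constant. There are three cases.

*Case 1: $\psi_1>\epsilon/8$ or $N\epsilon^2<C_0\ell$.* Take $b_t=\mathbf 1$. The error in (7) is at most $|(\hat p-\bar p)^\top f_x|+2\epsilon$. Hoeffding's inequality bounds the first term, and the case assumption bounds the second.

In the remaining cases, $\psi_1\le\epsilon/8$ and $N\epsilon^2\ge C_0\ell$. If the construction below is undefined for the observed contexts, take $b_t=\mathbf 1$.

*Case 2: MMD.* Apply Lemma 9 to the vectors $\delta_{c_t}-p_t^*$, whose norms are at most 2. It gives $\|\hat p-\bar p\|\le\epsilon/2$ w.h.p. So Theorem 4 applies with $\kappa=1$ and $p^*=\hat p$.

An affine function of a vector whose entries sum to one is linear. Hence $\tilde q(c)=q^\top\omega_c$ for some vectors $\omega_c$. Put $b_t:=\omega_{c_t}/\hat p(c_t)$. For every $q\in\mathcal Q$,
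$$|q^\top b_t|\le25,\qquad q^\top\Big(\frac1N\sum_tf(x,c_t)b_t\Big)=\tilde q^\top f_x.$$
The last quantity is within $5\psi_1$ of $q^\top f_x$, which proves (7).

*Case 3: $\mathcal W$.* Let $S'$ be a core for margin $2\epsilon$, so that $r_{S'}\le\psi_1$. Let $\pi$ send each context to a nearest element of $S'$, and write $\pi q$ for the image of a distribution $q$.

The function $h(c):=\rho(c,\pi(c))$ is 1-Lipschitz and vanishes on $S'$. By (3), every $q\in\mathcal U$ satisfies $\|\pi q-q\|\le q^\top h\le\psi_1$. Therefore
$$\|\pi q-p_{S'}\|\le\epsilon+2\psi_1\le\tfrac54\epsilon,\qquad2\epsilon-r_{S'}\ge\tfrac{15}8\epsilon.$$
Lemma 1(b) now gives
$$\tfrac13p_{S'}\le\pi q\le\tfrac53p_{S'}\qquad\text{for all }q\in\mathcal U.\tag{8}$$
Each entry of $p_{S'}$ on $S'$ is at least $\epsilon/2$. This follows from Lemma 1(c), or from $\epsilon\le2$ if $|S'|=1$. By (8) with $q=\bar p$, each cell $\pi^{-1}(c)$ has expected count at least $N\epsilon/6\ge C_0\ell/12$. There are at most $2/\epsilon\le C\sqrt T$ cells. The multiplicative Chernoff bound thus gives $\pi\hat p\ge p_{S'}/6$ w.h.p.

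Define
$$b_t(c):=\frac{\mathbb 1\{\pi(c)=\pi(c_t)\}}{(\pi\hat p)(\pi(c_t))}.$$
By (8), $\|b_t\|_{\mathcal Q}\le10$. Also $N^{-1}\sum_tf(x,\pi(c_t))b_t=f_x\circ\pi$, and $|f_x\circ\pi-f_x|\le h$. The error in (7) is therefore at most $10\,\hat p^\top h+\psi_1$. Hoeffding's inequality gives $\hat p^\top h\le\psi_1+C\sqrt{\ell/N}$ w.h.p., which proves (7).

**Step 2: action weights.** Let $\phi$ be a feature map of $k_{\mathcal X}$. Before the phase, choose $z_1,\dots,z_N\in\mathcal X'$ greedily by maximum posterior variance, with unit noise variance. Let $\nu$ be their empirical distribution, and let
$$H:=\mathbb E_{x'\sim\nu}[\phi(x')\phi(x')^\top]+I/N.$$
For $x\in\mathcal X'$, the quantity $\phi(x)^\top H^{-1}\phi(x)$ is $N$ times the final posterior variance at $x$. It is at most the sum of the $N$ selected variances, and hence at most $G$.

Put $a_x(x'):=\phi(x)^\top H^{-1}\phi(x')$. For $x,x'\in\mathcal X'$ and $u=\vartheta^\top\phi$ with $\|\vartheta\|_2\le1$, Cauchy–Schwarz gives
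$$|a_x(x')|\le G,\qquad\mathbb E_\nu[a_x^2]\le G,\qquad|\mathbb E_\nu[a_xu]-u(x)|=\frac{|\phi(x)^\top H^{-1}\vartheta|}N\le\sqrt{G/N}.\tag{9}$$

**Step 3: estimation.** During the phase, draw the actions $x_t$ independently from $\nu$. For $x\in\mathcal X'$, set
$$\hat f_x:=\frac1N\sum_ta_x(x_t)\,y_t\,b_t.$$
Condition on the earlier phases and on this phase's contexts. The $b_t$ are then fixed. Because the environment is oblivious, the pairs $(x_t,\xi_t)$ remain independent with their original laws.

Write $a_x(x_t)y_t=\bar y_t+\zeta_t$, where $\bar y_t$ is the conditional mean. By (9),
$$|\bar y_t-f(x,c_t)|\le\sqrt{G/N},\qquad\mathbb E|\zeta_t|^j\le2^jG^{j-1}\mathbb E(1+|\xi_t|)^j\le\tfrac12j!\,(CG)^{j-1}\quad(j\ge2).$$
We claim that w.h.p.
$$\Big\|\frac1N\sum_t\zeta_tb_t\Big\|_{\mathcal Q}\le C\Big(\sqrt{G\ell/N}+G\ell/N\Big).\tag{10}$$

- In Case 1, or if $\hat\epsilon=0$, this is Lemma 9 for scalars.
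- For MMD, $\|\cdot\|_{\mathcal Q}$ is a sum of two Hilbert seminorms, and Lemma 9 applies to each.
- For $\mathcal W$, the set $\mathcal Q$ is the convex hull of $p_S$ and the points $p_S+\hat\epsilon(\delta_c-\delta_{c'})/\rho(c,c')$ with $c\ne c'\in S$. By Theorem 2, there are at most $16/\epsilon^2\le CT$ such points. Apply Lemma 9 to the inner product with each of them.

Combining (7), (9), (10) and Theorem 2, we obtain for all active $x$
$$|\widehat V(\hat f_x)-V(f_x)|\le e_N:=C\Big(\psi_1+\sqrt{G\ell/N}+G\ell/N\Big).$$

**Step 4: elimination.** At the end of the phase, discard every action whose estimate is more than $2e_N$ below the largest estimate. An optimal action always survives, and every survivor has regret at most $4e_N$.

The regret of any iteration is also at most 2, and $\min(1,s+s^2)\le2s$ for $s\ge0$. So each iteration of the next phase has regret at most $C(\psi_1+\sqrt{G\ell/N})$. Summing over the phases gives $C(T\psi_1+\sqrt{TG\ell})$. The failure event adds at most 2 in expectation. Finally, $\psi_1\le\psi(2\epsilon)$. □

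### A.7. Proof of Proposition 7

(a) The minimum of $a(c)$ over $a\in\mathcal A_{\mathcal C}$ with $\|a-p\|\le\epsilon$ is $p(c)-\epsilon[\delta_c]$. If this is positive for every $c$, then only $\mathcal C$ is admissible. Hence $\psi=0$, and Theorem 2 gives the formula for $V$.

Otherwise, Lemma 1(a) shows that $\mathcal C$ is not a core, so some $\mathcal C\setminus\{c\}$ is admissible. For small $s>0$, the vector $p+s(\delta_c-p)$ lies in $\mathcal U$ but not in $\mathcal A_{\mathcal C\setminus\{c\}}$. Since $\|\cdot\|$ is a norm, $\psi>0$.

(b) Every admissible $S$ meets every group. Given $q\in\mathcal U$, move the mass of each context to an element of $S$ in the same group. The result lies in $\mathcal A_S$ and is within $\eta$ of $q$. □

### A.8. Proof of Theorem 8

Fix a root $c_0\in\mathcal C$. Among the admissible sets of size $n$, choose $S$ to minimize the sum of the graph distances from its elements to $c_0$. Since $n$ is the least admissible size, $S$ is a core.

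At least $n-1$ elements of $S$ differ from $c_0$. One of them, say $c$, has $p_S(c)\le1/(n-1)$. Let $c'$ be a neighbor of $c$ that is closer to $c_0$, and put
$$q:=p_S+p_S(c)(\delta_{c'}-\delta_c).$$
This is a probability vector with $\|q-p\|\le r_S+\eta/(n-1)$.

Its support is $(S\setminus\{c\})\cup\{c'\}$. That set either has fewer than $n$ elements, or has $n$ elements and a smaller sum of distances to $c_0$. In both cases it is not admissible. Therefore $\|q-p\|>\epsilon$, which gives $r_S>\epsilon-\eta/(n-1)$. □

### A.9. Lemmas

The proof of Theorem 6 uses Bernstein's inequality in the following form.

**Lemma 9** (Pinelis & Sakhanenko, 1986). *Let $Y_1,\dots,Y_N$ be independent mean-zero random vectors in a Hilbert space, with $\mathbb E\|Y_t\|^j\le\frac12j!\,v\,b^{j-2}$ for all integers $j\ge2$. With probability at least $1-\delta$,*
$$\Big\|\frac1N\sum_tY_t\Big\|\le\sqrt{\frac{2v\log(2/\delta)}N}+\frac{2b\log(2/\delta)}N.$$
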